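# The worst-case effective sample size in nonparametric regression with a strong mixing predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study univariate regression over general function classes, with Gaussian errors of bounded spectrum and a stationary strong mixing predictor. Let the mixing coefficients be $O(e^{-\psi(h)})$, where $\psi$ increases at least logarithmically and $\psi(h)/h^\gamma$ is nonincreasing for some $\gamma<1$. When the distribution of the predictor is known, the largest Vapnik–Chervonenkis dimension at which every class can be estimated to a fixed accuracy has exact order $\sum_{h\le n}\psi(h)/h$. For every polynomial mixing rate this is $(\log n)^2$. It is at least of order $n$ if the predictor is $\beta$-mixing or if only the errors are dependent. Among bounded classes with metric entropy $O(\delta^{-1/s})$, the worst minimax squared risk has order $(\log n)^{-4s}$ under polynomial mixing, and order $n^{-2s\gamma}$ under the rate $e^{-ah^\gamma}$ with $\gamma<1/(2s+1)$. A sparse ball of warped Haar wavelet packets is a worst class. When the distribution of the predictor is unknown and unrestricted, there is a class of dimension at most four on which, at every sample size, no estimator has smaller maximal risk than a constant. This holds even for reversible Markov predictors with a fixed geometric mixing rate.

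**Keywords** Nonparametric regression · $\alpha$-mixing · Minimax risk · Warped wavelet packets · Vapnik–Chervonenkis dimension

## 1 Introduction

Many results on regression with an independent and identically distributed (IID) sample have been extended to time series. Baraud et al. (2001) treated penalized least squares under $\beta$-mixing, and Chesneau (2014) treated wavelet thresholding under the weaker condition of $\alpha$-mixing, or strong mixing. Gómez et al. (2021) studied the warped wavelet estimator of Kerkyacharian and Picard (2004) when either the predictor or the error is strong mixing. Working mainly with a known design distribution $G$, they obtained the same risk bound over weighted Besov spaces, and the same maxiset, in both specifications.

Such results suggest that it hardly matters whether one assumes $\alpha$- or $\beta$-mixing, which of the two sequences is dependent, or whether $G$ is known. We show that each of these distinctions is decisive once general function classes are allowed.

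Let the mixing coefficients of the predictor be $O(e^{-\psi(h)})$, with a rate between polynomial and stretched exponential (Assumption 1), and let the errors be Gaussian with bounded spectrum (Assumption 2). We prove the following.

1. With $G$ known, the largest Vapnik–Chervonenkis (VC) dimension that can always be handled at a fixed accuracy has order $N(n)\asymp\sum_{h\le n}\psi(h)/h$. Under polynomial strong mixing, the worst class of dimension $d$ thus needs $\exp(\Theta(\sqrt d))$ observations. Under $\beta$-mixing at any fixed rate, $O(d)$ suffice.
2. With $G$ known and polynomial mixing, the worst minimax squared risk among bounded classes of entropy $O(\delta^{-1/s})$ has order $(\log n)^{-4s}$. With an IID predictor and dependent errors, all these classes have risk $O(n^{-2s/(2s+1)})$.
3. With $G$ unknown and unrestricted, finite VC dimension does not imply uniform consistency, even under geometric mixing.

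The lower bounds hold without noise and under the stronger condition of $\rho$-mixing. The upper bounds allow both sequences to be dependent. Our worst classes are not Besov balls, so there is no conflict with Gómez et al. (2021).

For $\beta$-mixing data, coupling transfers the IID theory of general classes. See Nobel and Dembo (1993), Yu (1994), Karandikar and Vidyasagar (2002) and Barrera and Gobet (2021). Strong mixing admits no comparable coupling in infinite dimension (Dehling 1983), and Vidyasagar (2003) discusses what remains of learning theory under it.

The closest upper bounds combine a deviation inequality for one function with a union bound. For stretched exponential rates, see Modha and Masry (1996) and the sharper inequality of Merlevède et al. (2011). For polynomial rates, the deviation probabilities are polynomial in $n$ (Rio 2017; Lovas and Tukora 2026), so a union bound covers only polynomially many functions. Andrews and Pollard (1994) similarly require polynomial bracketing numbers. We reach $\exp(c\log^2n)$ functions and show that this is the limit. Adams and Nobel (2010) proved a uniform law, without a rate, for countable VC classes and each fixed ergodic process. Gamarnik (2003) gave sample sizes for finite Markov chains that depend on the number of states. We know of no earlier minimax lower bound of the kinds listed above.

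Several ideas are borrowed. The order $\log^2n$ was suggested by the pseudorandom generator of Nisan (1992). Weak correlation between flags of subspaces over a finite field is familiar from high-dimensional expanders (Dikstein and Dinur 2019), although we prove what we need directly. The upper bound combines a covariance inequality of Dehling and Philipp (1982) with a passage from $\ell_p$ to $\ell_2$ as in Matoušek (1997). The third result develops the orbit example of Adams and Nobel (2010), using the small VC dimension of balls in tree-like graphs (see Bousquet and Thomassé 2015).

Section 2 recalls some definitions and known inequalities, and Sect. 3 sets out the model and the estimator. The results are stated in Sect. 4, after a parametric example. Section 5 applies them to VC classes and Sect. 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Wavelet packets and warped wavelet packets

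Let $u\in[0,1]$ have binary digits $u_1,u_2,\dots$, and write $k=\sum_{j\ge1}k_j2^{j-1}$ with $k_j\in\{0,1\}$. The Walsh functions
$$w_k(u)=(-1)^{\sum_jk_ju_j},\qquad k=0,1,2,\dots,$$
are the wavelet packets generated by the Haar wavelet. They form an orthonormal basis of $L_2[0,1]$ and satisfy $w_kw_l=w_{k\oplus l}$, where $\oplus$ is digitwise addition modulo two. If $G$ is a continuous distribution function, the warped functions $w_k\circ G$ are orthonormal for the norm $\|f\|_G^2=\int f^2\,dG$.

For $s>0$, put $\ell_k=\log_2(k+2)$, $q=\min\{1,2/(2s+1)\}$ and
$$\mathcal W_s=\Big\{f=\sum_{k\ge0}f_k\,w_k\circ G:\ \sum_{k\ge0}(\ell_k^s|f_k|)^q\le1\Big\}.$$
Its members are bounded by one. The exponent $2/(2s+1)$ is the one that appears in the $L_2$ maxisets of thresholding estimators.

### 2.2 Mixing coefficients

For a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$, let $\mathcal P=\sigma(X_i,i\le0)$ and $\mathcal Q_h=\sigma(X_i,i\ge h)$. Define
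$$\alpha(h)=\sup_{A\in\mathcal P,\,B\in\mathcal Q_h}|P(A\cap B)-P(A)P(B)|,\qquad \rho(h)=\sup_{U\in L_2(\mathcal P),\,V\in L_2(\mathcal Q_h)}|\mathrm{Corr}(U,V)|.$$
Let $\beta(h)$ be the total variation distance between the joint law of these two parts of the sequence and the product of their laws. Then $4\alpha\le\rho$ and $2\alpha\le\beta$. We use three known facts.

**(M1)** If $U$ and $V$ are real, bounded, and measurable for $\mathcal P$ and $\mathcal Q_h$, then $|\mathrm{Cov}(U,V)|\le4\alpha(h)\|U\|_\infty\|V\|_\infty$. If they are vectors with Euclidean norms at most $\sqrt L$, then in any dimension
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(h)L.$$
The vector bound follows from the scalar one by Grothendieck's inequality (Dehling and Philipp 1982).

**(M2)** For countably many independent sequences, the coefficient $\rho(h)$ of the joint sequence is the supremum of the individual coefficients (Bradley 2005, Sect. 5).

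**(M3)** For each $i$ there are IID variables $X^*_i,X^*_{i+h},X^*_{i+2h},\dots$, distributed as $X_0$, with $P(X_t^*\ne X_t)\le\beta(h)$ at each of these times (Berbee 1979).

### 2.3 Entropy and dimension

A $\delta$-net of a class $\mathcal F$ is a subset that comes within $\|\cdot\|_G$-distance $\delta$ of every member. We write $H(\delta)$ for the logarithm of the smallest size of such a net.

The VC dimension of a class of indicator functions is the largest size of a set on which the class realizes every zero–one pattern. Such a set is called shattered. If the dimension is at most $d$, then for every $G$ and $\delta\le1$ (Haussler 1995)
$$e^{H(\delta)}\le e(d+1)(2e/\delta^2)^d.\tag{1}$$

## 3 Model specification and estimation

The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ follow
$$Y_i=f(X_i)+\epsilon_i,\tag{2}$$
where $f$ belongs to a known class $\mathcal F$ of measurable functions from $[0,1]$ to $[-1,1]$.

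**Assumption 1** The predictor is strictly stationary, has a continuous distribution function $G$, and satisfies $\alpha(h)\le C_\alpha e^{-\psi(h)}$ for $h\ge1$, with $C_\alpha\ge1$. The function $\psi:[1,\infty)\to(0,\infty)$ is nondecreasing. For some $a_0>0$ and $0<\gamma<1$, we have $\psi(t)\ge a_0\log t$ and $\psi(t)/t^\gamma$ is nonincreasing.

Define
$$N(n)=\sum_{0\le k\le\log_2n}\psi(2^k)\ \asymp\ \sum_{h=1}^n\frac{\psi(h)}h.$$
Since $\psi(2t)\le2\psi(t)$, we have $N(2n)\le3N(n)$. Also $N(n)=O(n^\gamma)$. The two main examples, with $a>0$, are:

- **(P)** polynomial mixing, where $\psi(t)=a(2+\log t)$ and $N(n)\asymp(\log n)^2$;
- **(S)** stretched exponential mixing, where $\psi(t)=at^\gamma$ and $N(n)\asymp n^\gamma$.

The mixing condition of Gómez et al. (2021) holds in case (S), and in case (P) when $a$ is large.

**Assumption 2** The errors are jointly Gaussian, centered and independent of the predictor. For every $n$, their covariance matrix has eigenvalues at most $\sigma^2$.

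This allows IID errors and the noiseless case. It also allows every stationary Gaussian sequence with summable strong mixing coefficients, because its correlation at lag $h$ is at most $2\pi$ times that coefficient in absolute value.

Our estimator is least squares over a $\delta$-net $\mathcal F_\delta$ of smallest size:
$$\hat f_\delta\in\arg\min_{\varphi\in\mathcal F_\delta}\sum_{i=1}^n(Y_i-\varphi(X_i))^2.\tag{3}$$
Knowledge of $G$ is used only to choose the net.

### 3.1 Risk

The risk of an estimator is $R(f,\hat f)=E\|\hat f-f\|_G^2$. For uniform $G$ this is the mean integrated square error. The letters $c$ and $C$ denote positive constants that may depend on $\psi$, $C_\alpha$, $\sigma$, $s$ and the entropy constant $C_{\mathcal F}$ below. They do not otherwise depend on the law of the predictor, nor on $f$ or $n$.

## 4 Theoretical results

### 4.1 Appraisal of a parametric case

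This subsection is informal. Suppose that $f=w_k\circ G$, with $k<2^D$ unknown, and that there is no noise. Let $Z_i\in\mathbb F_2^D$ consist of the first $D$ digits of $G(X_i)$. Each observation gives one linear equation for the digits of $k$, so $k$ is identified exactly when $Z_1,\dots,Z_n$ span $\mathbb F_2^D$. An IID predictor achieves this after about $D$ steps.

One might delay identification by keeping $Z_i$ in a random hyperplane for a long time. But then the past and the future both reveal the hyperplane, and the mixing coefficient is large.

We instead impose many linear constraints at once and renew them in the order of their arrival. The past then reveals only spans of the oldest constraints, and the future only spans of those that will last longest. Two such spans may share many vectors. Over $\mathbb F_2$ they are nevertheless almost uncorrelated, because each unshared generator contributes a factor $2^{-1/2}$. About $\psi(2^j)$ constraints with lifetimes of order $2^j$ therefore conceal all the slower ones at lag $2^j$. Summing over $j\le\log_2n$ gives $D\asymp N(n)$.

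### 4.2 The nonparametric case

We first record a standard bound for comparison.

**Proposition 1** *Consider model (2), with any strictly stationary predictor, under Assumption 2. For every integer $h\ge1$ and $f\in\mathcal F$,*
$$R(f,\hat f_\delta)\le6\delta^2+(32\sigma^2+8h)\frac{H(\delta)}n+8\beta(h).$$

If $H(\delta)=O(\delta^{-1/s})$ and the predictor is IID, this gives $O(n^{-2s/(2s+1)})$, whether or not the errors are dependent. A polynomially $\beta$-mixing predictor still gives a power of $n$. The first theorem shows that $\beta$ cannot be replaced by $\alpha$, or even by $\rho$.

**Theorem 1** *Let $\psi$ and $G$ be as in Assumption 1. There are a strictly stationary predictor with distribution $G$ and $\rho(h)\le e^{-\psi(h)}$ for all $h\ge1$, and integers $D(n)\le CN(n)$, such that for every $n$*
$$P\big(\text{for some }1\le k<2^{D(n)},\ \ w_k(G(X_i))=1\text{ for all }1\le i\le n\big)\ge0.9.\tag{4}$$
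*With this predictor, under Assumption 2 and for any $0<\delta\le1$, every estimator has risk at least $0.45\,\delta^2$ at one of the functions $\delta\,w_k\circ G$, $0\le k<2^{D(n)}$.*

A single process serves for all $n$, and the estimator may know its entire law. The next theorem shows that no predictor satisfying Assumption 1 is substantially worse.

**Theorem 2** *Under Assumption 1, let $g_1,\dots,g_M$ be measurable functions with values in $[0,1]$, and put*
$$\mathcal E_n=E\max_{j\le M}\Big|\frac1n\sum_{i=1}^ng_j(X_i)-Eg_j(X_1)\Big|.$$

*(a) For each $0<\varepsilon<1$ there are $c_\varepsilon>0$ and $n_\varepsilon$, depending only on $\varepsilon,\psi,C_\alpha$, such that $\mathcal E_n\le\varepsilon$ whenever $n\ge n_\varepsilon$ and $\log M\le c_\varepsilon N(n)$.*

*(b) There are $c,C>0$ such that $\mathcal E_n\le Cn^{-c}$ whenever $\log M\le c(\log n)^2$.*

By (4), the functions $(1+w_k\circ G)/2$, $1\le k<2^{D(n)}$, have $\mathcal E_n\ge0.45$. The order $N(n)$ in (a) is therefore exact. These two theorems lead to minimax rates.

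**Theorem 3** *Consider model (2) under Assumptions 1 and 2, and let $s>0$.*

*(a) Suppose that (P) holds, or that (S) holds with $\gamma<1/(2s+1)$. If $H(\delta)\le C_{\mathcal F}\delta^{-1/s}$ for $0<\delta\le1$, then the estimator (3), with a suitable $\delta\asymp N(n)^{-s}$, satisfies*
$$\sup_{f\in\mathcal F}R(f,\hat f_\delta)\le CN(n)^{-2s}.$$

*(b) The class $\mathcal W_s$ satisfies this entropy bound, with a constant depending only on $s$. For the predictor of Theorem 1 and every $n$,*
$$\inf_{\hat f}\sup_{f\in\mathcal W_s}R(f,\hat f)\ge cN(n)^{-2s}.$$

The rate is $(\log n)^{-4s}$ in case (P), however large $a$ is, and $n^{-2s\gamma}$ in the stated range of case (S). If $\gamma\ge1/(2s+1)$, part (a) applies with any exponent below $1/(2s+1)$. Under (S), the IID exponent $2s/(2s+1)$ can thus be approached for all these classes and predictors if and only if $\gamma\ge1/(2s+1)$.

We finally let $G$ be unknown. For this situation Gómez et al. (2021) use an independent copy of the predictor sample. We allow $r$ independent copies of the whole sample, with $r=1$ being the usual setting.

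**Theorem 4** *Fix $0<\lambda<1$ and an integer $r\ge1$. There is a countable class $\mathcal F$ of indicators of finite unions of intervals, of VC dimension at most $2r+2$, with the following property. If $r$ independent samples of length $n$ are drawn from (2) under Assumption 2, then for every $n$*
$$\inf_{\hat f}\ \sup_{X}\ \sup_{f\in\mathcal F}R(f,\hat f)=\frac14.$$
*Here $X$ ranges over the stationary reversible Markov chains on $[0,1]$ that have a marginal density and satisfy $\rho(h)\le\lambda^h$ for all $h\ge1$.*

The value $1/4$ is the risk of the constant estimator $1/2$. With $\lambda=e^{-\psi(1)}$, these chains satisfy Assumption 1. Their densities are not uniformly bounded, and this is necessary: under a known upper bound on the density, a net for Lebesgue measure could be used in (3).

## 5 Application

We apply the results to the estimation of a set, the regression form of binary classification.

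**Corollary 1** *Consider model (2) under Assumptions 1 and 2, with $G$ known. There are $c,C>0$ such that the following hold for all large $n$.*

1. *If $1\le d\le cN(n)$, then for every class of indicators of VC dimension at most $d$, the estimator (3) with $\delta=1/10$ has risk at most $1/10$.*
2. *If $d\ge CN(n)$, then for the predictor of Theorem 1 and some such class, every estimator has maximal risk greater than $1/10$.*

Table 1 combines this with Proposition 1, inequality (1) and Theorem 4.

**Table 1** Sample size needed for risk $1/10$, for the worst class of VC dimension at most $d$ and the worst predictor of each type, under Assumption 2

| Predictor | $G$ | Sample size |
|---|---|---|
| IID, with possibly dependent errors | known | $O(d)$ |
| $\beta$-mixing at any fixed rate | known | $O(d)$ |
| $\alpha$-mixing, case (S) | known | $\Theta(d^{1/\gamma})$ |
| $\alpha$-mixing, case (P) | known | $\exp(\Theta(\sqrt d))$ |
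| $\alpha$-mixing at a fixed geometric rate | unknown | none suffices if $d\ge4$ |

## 6 Conclusion

For general function classes, dependence in the predictor and dependence in the errors are not interchangeable. Gaussian errors with bounded spectrum preserve the IID entropy bound. A strong mixing predictor can reduce the tractable complexity from order $n$ to order $N(n)$ when $G$ is known, and to a constant when it is not. Recovering IID rates under polynomial strong mixing therefore requires more structure than an $L_2$ entropy bound or a VC dimension.

Our upper and lower constants do not match. With $G$ known, we have not determined the exact order for geometric mixing or for rates slower than every polynomial. We have also not studied additional restrictions on the joint densities of the predictor, or whether Theorem 4 with $r=1$ holds in dimension below four.

## Appendix: Proofs

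### A.1 Proof of Theorem 1

**Lemma 1** *For each integer $K\ge0$ there are $D\le CN(2^K)$ and a strictly stationary sequence $(Z_t)$, with uniform marginal on $\mathbb F_2^D$ and $\rho(h)\le e^{-\psi(h)}$, such that with probability at least $0.9$ some nonzero vector is orthogonal to $Z_1,\dots,Z_{2^K}$.*

*Proof.* **Step 1: construction.** Put $\phi(t)=\psi(t)+2\log t+2$. Then $\phi$ is nondecreasing, $\phi(t)/t$ is nonincreasing, and $\phi\le C\psi$. For $0\le k\le K$ let
$$m_k=\lceil16\phi(2^k)\rceil,\qquad\lambda_k=m_k2^{-k-1},$$
and set $D=1+\sum_km_k\le CN(2^K)$.

Take mutually independent variables $\nu_{k,t}$, Poisson with mean $\lambda_k$, and $\theta_{k,j}$, uniform on $\mathbb F_2^D$, for $t,j\in\mathbb Z$. Define counters by $\tau_k(0)=0$ and $\tau_k(t)-\tau_k(t-1)=\nu_{k,t}$. The constraints active at time $t$ and their span are
$$J_t=\{(k,j):\tau_k(t)<j\le\tau_k(t)+m_k\},\qquad S_t=\mathrm{span}\{\theta_e:e\in J_t\}.$$
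The sequence $(S_t)$ is strictly stationary, because the counters have stationary increments and the $\theta$'s are IID. Also $\dim S_t<D$.

Given all these variables, draw the $Z_t$ independently. Take $Z_t=0$ with probability $2^{-D}$, and otherwise take $Z_t$ uniform on $S_t^\perp\setminus\{0\}$. The law of $S_t^\perp$ is invariant under invertible linear maps, so $Z_t$ is uniform on $\mathbb F_2^D$. Conditioning on $(S_t)$ shows that the coefficient $\rho(h)$ of $(Z_t)$ is at most that of $(S_t)$.

For a Poisson variable $\Delta$ with mean $\mu$, we have $E2^{-\Delta}=e^{-\mu/2}$ and $E2^\Delta=e^\mu$. Hence
$$P(\Delta\ge m)\le2^{-m}e^{m/2}\le e^{-m/8}\qquad\text{if }\mu\le m/2.\tag{5}$$
Since $m_K\ge32$, with probability at least $1-e^{-4}$ some constraint of level $K$ is active at all the times $1,\dots,2^K$. Its vector is nonzero with probability $1-2^{-D}$. This proves the orthogonality claim.

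**Step 2: a covariance bound given the counters.** Fix $h\ge1$. Let $F$ and $F'$ be bounded functions of $(S_t)_{t\le0}$ and $(S_t)_{t\ge h}$. Condition on $\mathcal C=\sigma(\nu_{k,t}:k,t)$, and for integers $u,v\ge0$ put
$$A_u=J_{-u}\cap J_0=\{(k,j):0<j\le\tau_k(-u)+m_k\},$$
$$B_v=J_h\cap J_{h+v}=\{(k,j):\tau_k(h+v)<j\le\tau_k(h)+m_k\}.$$
Both families decrease, and almost surely they are eventually empty.

Expand $F$ and $F'$ in the characters $(-1)^{\sum_e\xi_e\cdot\theta_e}$, indexed by finitely supported families $\xi=(\xi_e)$ of vectors in $\mathbb F_2^D$. The only $\theta_e$ on which both functions can depend have $e\in A_0\cap B_0$. Let $\mathcal U_u$ be the set of $\xi$ supported in $A_u$ but not in $A_{u+1}$, and define $\mathcal V_v$ in the same way from $B_v$. Parseval's identity gives
$$\mathrm{Cov}(F,F'\mid\mathcal C)=\sum_{u,v\ge0}\ \sum_{\xi\in\mathcal U_u\cap\mathcal V_v}\hat F(\xi)\hat F'(\xi).\tag{6}$$
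We claim that
$$\sum_{\xi\in\mathcal U_u\cap\mathcal V_v}\hat F(\xi)^2\le2^{-|A_u\setminus B_v|}\sum_{\xi\in\mathcal U_u}\hat F(\xi)^2.\tag{7}$$

For each $\xi\in\mathcal U_u\cap\mathcal V_v$, choose $e\in A_u\setminus A_{u+1}$ with $\xi_e\ne0$. Note that $e\in B_v$. For any $I\subset A_u\setminus B_v$, consider the measure-preserving substitution
$$\theta_e\longmapsto\theta_e+\sum_{e'\in I}\theta_{e'}.$$
It changes no $S_t$ with $t\le0$. Indeed, if $e\in J_t$, then $t\ge-u$, and so $I\subset A_u\subset J_t$. It follows that $\hat F(\xi)=\hat F(\xi^I)$, where $\xi^I$ is obtained from $\xi$ by placing the vector $\xi_e$ at each position in $I$.

We have $\xi^I\in\mathcal U_u$. The restriction of $\xi^I$ to $B_v$ is $\xi$, and its support outside $B_v$ is $I$. The map $(\xi,I)\mapsto\xi^I$ is therefore injective, and (7) follows.

The same argument applies to $F'$ and $\mathcal V_v$, with the factor $2^{-|B_v\setminus A_u|}$. Applying the Cauchy–Schwarz inequality in (6), first over $\xi$ and then over $(u,v)$, we obtain
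$$\mathrm{Cov}(F,F'\mid\mathcal C)^2\le\Gamma\,\mathrm{Var}(F\mid\mathcal C)\,\mathrm{Var}(F'\mid\mathcal C),\tag{8}$$
where
$$\Gamma=\sum_{u,v\ge0}\Gamma_{u,v},\qquad\Gamma_{u,v}=2^{-|A_u\triangle B_v|}\,1\{A_u\cap B_v\ne\emptyset\}.$$

**Step 3: removing the conditioning.** The conditional law of $F$ depends only on the $\nu_{k,t}$ with $t\le0$. That of $F'$ depends only on those with $t>h$, because the $\theta$'s are IID. The two conditional means are thus independent, and so are the two conditional variances. By (8) and the Cauchy–Schwarz inequality,
$$|\mathrm{Cov}(F,F')|=|E\,\mathrm{Cov}(F,F'\mid\mathcal C)|\le\big(E\Gamma\cdot\mathrm{Var}F\cdot\mathrm{Var}F'\big)^{1/2}.$$
Hence $\rho(h)^2\le E\Gamma$.

**Step 4: the mean of $\Gamma$.** Put $T=u+h+v$ and $\Delta_k=\tau_k(h+v)-\tau_k(-u)$, which is Poisson with mean $\lambda_kT$. Level $k$ contributes to $A_u\cap B_v$ exactly when $\Delta_k<m_k$. In that case it contributes $\tau_k(h+v)$ elements to $A_u\setminus B_v$ and $\tau_k(h)-\tau_k(-u)$ elements to $B_v\setminus A_u$, so $|A_u\triangle B_v|\ge\Delta_k$.

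If $T\le2^K$, take $k=\lceil\log_2T\rceil$. Then $m_k/4<\lambda_kT\le m_k/2$, and (5) gives
$$E\Gamma_{u,v}\le E2^{-\Delta_k}+P(\Delta_k\ge m_k)\le2e^{-m_k/8}\le2e^{-2\phi(T)}.$$
If $T>2^K$, then $\lambda_kT/2\ge4\phi(2^k)T/2^k\ge4\phi(T)$ for every $k$. Since $\Gamma_{u,v}=0$ unless some $\Delta_k<m_k$,
$$E\Gamma_{u,v}\le\sum_{k=0}^KE2^{-\Delta_k}\le Te^{-4\phi(T)}\le e^{-2\phi(T)}.$$
At most $T$ pairs $(u,v)$ correspond to a given $T$. Therefore
$$\rho(h)^2\le2e^{-4}\sum_{T\ge h}T^{-3}e^{-2\psi(T)}\le e^{-2\psi(h)}.\qquad\square$$

*Proof of Theorem 1.* For $b=0,1,\dots$, let $K_b$ be the largest $K$ with $N(2^K)\le2^b\psi(1)$. Take independent sequences $Z^{(b)}$ from Lemma 1 with $K=K_b$. Their dimensions satisfy $D_b\le C2^b$.

Let the binary digits of $U_t$ be the concatenation of $Z_t^{(0)},Z_t^{(1)},\dots$, and put $X_t=G^{-1}(U_t)$. Each $U_t$ is uniform, so $X_t$ has distribution $G$ and $G(X_t)=U_t$. The bound on $\rho$ follows from (M2).

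Given $n$, let $b$ be the smallest index with $n\le2^{K_b}$. Then $2^b\psi(1)\le2N(2n)\le6N(n)$, so $D(n)=D_0+\dots+D_b\le CN(n)$. Lemma 1 applied to $Z^{(b)}$ gives (4).

On the event in (4), let $l$ be the smallest index with the stated property. The functions $\delta w_k\circ G$ and $\delta w_{k\oplus l}\circ G$ produce identical data, and their squared distance is $2\delta^2$. The average of the two losses of any estimator is therefore at least $\delta^2/2$. The map $k\mapsto k\oplus l$ permutes $\{0,\dots,2^{D(n)}-1\}$. Averaging over $k$ and taking expectations gives an average risk of at least $0.45\,\delta^2$. $\square$

### A.2 Proof of Theorem 2

We write $\bar\xi(m)$ for the average of the first $m$ terms of a sequence $\xi$. The first lemma concerns one function and follows the gap-removal method of Merlevède et al. (2011).

**Lemma 2** *Under Assumption 1, for each $0<\eta<1$ there is $c_1\in(0,1]$, depending only on $\eta,\psi,C_\alpha$, with the following property. If $\xi_i=\xi(X_i,\dots,X_{i+b-1})$ is centered, $|\xi_i|\le1$ and $b\psi(m)\le m$, then $P(\bar\xi(m)>\eta)\le e^{-c_1\psi(m)}$.*

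*Proof.* We will choose $B\ge2$ large and then $\kappa>0$ small. Put $t=\kappa\psi(m)/m\le\kappa/b$ and
$$\Lambda(l)=\frac1{tl}\log E\exp\Big(t\sum_{i\le l}\xi_i\Big)\ge0.$$
If $l\le1/t$, then (M1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\Lambda(l)\le2\kappa+8t\sum_{h\le1/t}\alpha(h).\tag{9}$$
Since $t\le\kappa$, the right side tends to zero with $\kappa$, uniformly in $m$ and $b$.

If $1/t<l\le m$, let $g$ be the smallest integer with $g\ge b+m(B\kappa l/m)^{1/\gamma}$ and $l-g$ even. For small $\kappa$,
$$g/l\le(b+2)/l+(B\kappa)^{1/\gamma}(l/m)^{1/\gamma-1}<1.$$
Put $l'=(l-g)/2$. The first and last $l'$ terms depend on predictors separated by the lag $h=g-b+2\le m$, and
$$\psi(h)\ge\psi(m)(h/m)^\gamma\ge Btl.$$
Bound the middle $g$ terms by one and apply (M1) to the two remaining exponentials. Since $\Lambda(l')\ge0$ and $tl>1$, this yields
$$\Lambda(l)\le\Lambda(l')+g/l+4C_\alpha e^{-(B-1)tl}.$$

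Iterate from $l=m$ until (9) applies. The length is at least halved at each step, so the added terms total at most
$$6\kappa+\frac{(B\kappa)^{1/\gamma}}{1-2^{1-1/\gamma}}+4C_\alpha\sum_{i\ge0}e^{-(B-1)2^i}.$$
We can therefore choose $B$ and $\kappa<1$ so that $\Lambda(m)\le\eta/2$. Markov's inequality gives the claim with $c_1=\eta\kappa/2$. $\square$

The second lemma replaces the union bound.

**Lemma 3** *Let $\xi_1,\dots,\xi_M$ be functions bounded in absolute value by one, evaluated along a strictly stationary predictor, and let $0<\eta<1$. Suppose that $0\le k_0<K$, that $50\le p_{k_0}\le\dots\le p_{K-1}$, and that*
$$\max_jP(\bar\xi_j(4^k)>\eta)+10\,\alpha(4^k)\le e^{-2p_k},\qquad k_0\le k<K.\tag{10}$$
*Then for $n\ge4^K$, with sums taken over $k_0\le k<K$,*
$$E\max_j\bar\xi_j(n)\le\eta+\frac{4^K}n+\sum_ke^{-p_k}+\exp\Big\{\frac{\log M-\frac1{10}\sum_kp_k}{p_{K-1}}\Big\}.\tag{11}$$

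*Proof.* A block of level $k$ is a set $I$ of $4^k$ consecutive times. Define $x(I)\in[0,1]^M$ by
$$x_j(I)=\Big(\frac1{|I|}\sum_{i\in I}\xi_j(X_i)-\eta\Big)_+.$$
If $I_1,\dots,I_4$ are the consecutive quarters of $I$, then $x(I)\le\frac14\sum_ix(I_i)$ in each coordinate. Set
$$L_{k_0}=M,\qquad L_{k+1}=5(7/8)^{p_k}L_k\le e^{-p_k/10}L_k,$$
where the inequality uses $p_k\ge50$.

We define vectors $y(I)$ recursively. At level $k_0$ let $y(I)=x(I)$. At level $k+1$ let $z(I)$ be the coordinatewise minimum of $x(I)$ and $\frac14\sum_iy(I_i)$. If $\sum_jz_j(I)^{p_k}\le L_{k+1}$, put $y(I)=z(I)$. Otherwise put $y(I)=0$ and call $I$ discarded.

The vector $y(I)$ depends only on the predictors in $I$, and $0\le y(I)\le x(I)$. Since the exponents increase, $\sum_jy_j(I)^{p_k}\le L_k$ for every block of level $k<K$.

We now bound the probability of discarding a block. If the mean of four nonnegative numbers exceeds $7/8$ of their maximum, then each of them exceeds half of the maximum. Hence
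$$\Big(\frac14\sum_{i=1}^4y_i\Big)^p\le(7/8)^p\sum_{i=1}^4y_i^p+2^p(y_1y_4)^{p/2}.$$
For a block of level $k+1$, take $p=p_k$, $U_j=y_j(I_1)^{p/2}$ and $V_j=y_j(I_4)^{p/2}$. Summing over $j$ gives
$$\sum_jz_j(I)^p\le4(7/8)^pL_k+2^p\langle U,V\rangle.$$

Both $U$ and $V$ have squared Euclidean norm at most $L_k$. Moreover $(EU_j)^2\le P(x_j(I_1)>0)\,EU_j^2$, and likewise for $V$. By (M1) and (10), $E\langle U,V\rangle\le e^{-2p}L_k$. Markov's inequality shows that $I$ is discarded with probability at most $(16/7)^pe^{-2p}\le e^{-p_k}$.

By construction,
$$\|x(I)-y(I)\|_\infty\le\frac14\sum_i\|x(I_i)-y(I_i)\|_\infty+1\{I\text{ is discarded}\}.$$
For a block of level $K$ we conclude that
$$E\|x(I)\|_\infty\le\sum_ke^{-p_k}+L_K^{1/p_{K-1}}.$$
Splitting $\{1,\dots,n\}$ into such blocks and fewer than $4^K$ remaining times proves (11). $\square$

*Proof of Theorem 2.* We apply the lemmas to the $2M$ functions $\pm(g_j-Eg_j(X_1))$. We may assume that $n$ is large.

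(a) Let $\eta=\varepsilon/4$, take $c_1$ from Lemma 2, and put $p_k=c_1\psi(4^k)/3$. Fix $k_0$ so large that $p_{k_0}\ge50$, that (10) holds for all $k\ge k_0$, and that $\sum_{k\ge k_0}e^{-p_k}\le\eta$. This is possible by Lemma 2 with $b=1$ and the bound $\psi(t)\ge a_0\log t$.

Let $K$ be the largest integer with $4^K\le\eta n$. We have $\sum_{k<K}\psi(4^k)\ge N(4^K)/9$. Since $N(2n)\le3N(n)$ and $N(n)\to\infty$, it follows that
$$\sum_{k_0\le k<K}p_k\ge c_2N(n)$$
for some $c_2>0$ depending on $\varepsilon$. Also $p_{K-1}\le\psi(n)$ and $\log(2M)\le2c_\varepsilon N(n)$.

If $c_\varepsilon\le c_2/40$, the last term of (11) is at most $\exp\{-c_2N(n)/(20\psi(n))\}$. Put $B=(20/c_2)\log(1/\eta)$. When $N(n)\ge B\psi(n)$, inequality (11) gives $\mathcal E_n\le4\eta$. When $N(n)<B\psi(n)$, Lemma 2 and a union bound give
$$\mathcal E_n\le\eta+2Me^{-c_1\psi(n)}\le\eta+e^{-c_1\psi(n)/2}\le\varepsilon,$$
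provided that also $c_\varepsilon\le c_1/(4B)$.

(b) We may take $a_0\le1/2$. By (M1), $\mathrm{Var}\,\bar\xi_j(m)\le Cm^{-a_0}$. Put
$$\eta=n^{-a_0/8},\qquad k_0=\lceil\log_4n^{1/2}\rceil,\qquad K=\lfloor\log_4n^{3/4}\rfloor,\qquad p_k=\frac{a_0}{10}\log n.$$
By Chebyshev's inequality, the left side of (10) is at most $Cn^{-a_0/4}$, so (10) holds. Also $K-k_0\ge(\log n)/6$. If $\log(2M)\le a_0(\log n)^2/1200$, the last term of (11) is at most $n^{-1/120}$. The other terms are $O(n^{-c})$. $\square$

### A.3 Proofs of Proposition 1, Theorem 3 and Corollary 1

Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Choose $\varphi_0\in\mathcal F_\delta$ with $\|\varphi_0-f\|_G\le\delta$, and let
$$W=\max_{\varphi\in\mathcal F_\delta}\Big\{2\langle\epsilon,\varphi-\varphi_0\rangle_n-\tfrac14\|\varphi-\varphi_0\|_n^2\Big\}.$$
By Assumption 2, each expression in braces has moment generating function at most one at $n/(8\sigma^2)$. Thus $EW\le8\sigma^2H(\delta)/n$, which also holds when $\sigma=0$.

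Definition (3) gives
$$\|\hat f_\delta-f\|_n^2\le\|\varphi_0-f\|_n^2+W+\tfrac14\|\hat f_\delta-\varphi_0\|_n^2,$$
and hence $\|\hat f_\delta-f\|_n^2\le3\|\varphi_0-f\|_n^2+2W$. For every stationary predictor, therefore,
$$E\|\hat f_\delta-f\|_n^2\le3\delta^2+16\sigma^2H(\delta)/n.\tag{12}$$
With $\mathcal E_n$ formed from the functions $g_\varphi=(\varphi-f)^2/4$, $\varphi\in\mathcal F_\delta$, this implies
$$R(f,\hat f_\delta)\le3\delta^2+16\sigma^2H(\delta)/n+4\mathcal E_n.\tag{13}$$

*Proof of Proposition 1.* Let $I$ be a residue class modulo $h$ in $\{1,\dots,n\}$, and take $X_i^*$ from (M3). Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$E\exp\sum_{i\in I}\Big(\tfrac12Eg_\varphi(X_1)-g_\varphi(X_i^*)\Big)\le1.$$
The maximum of these sums over $\varphi$ thus has expectation at most $H(\delta)$. Replacing $X_i^*$ by $X_i$ adds at most $|I|\beta(h)$. Summing over the residue classes and multiplying by $8/n$ gives
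$$E\max_\varphi\big(\|\varphi-f\|_G^2-2\|\varphi-f\|_n^2\big)\le8hH(\delta)/n+8\beta(h).$$
Now apply (12). $\square$

*Proof of Theorem 3(a).* The risk is at most four, so we may take $n$ large. In case (P), let $\delta=C_1(\log n)^{-2s}$, with $C_1$ so large that Theorem 2(b) applies to the net. Then (13) gives the result.

In case (S), let $\delta=C_1n^{-s\gamma}$ with $C_1\ge2$. Choose $\vartheta$ with $2s\gamma<\vartheta<1-\gamma$, and put $b=\lfloor n^\vartheta\rfloor$ and $m=n-b+1$. Consider $\varphi$ with $\|\varphi-f\|_G\ge\delta$, so that $\mu=Eg_\varphi(X_1)\ge n^{-2s\gamma}$.

The covariance of $g_\varphi(X_i)$ at lag $h\ge1$ is at most $\min\{\mu,4\alpha(h)\}$ in absolute value, and the variance is at most $\mu$. An average of $b$ consecutive terms therefore has variance at most $C\mu(\log n)^{1/\gamma}/b$. Let $\zeta_i$ indicate that the average starting at time $i$ is below $\mu/2$. Chebyshev's inequality gives $E\zeta_i\le1/4$.

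Since $b\psi(m)\le m$, Lemma 2 with $\eta=1/4$ gives $P(\bar\zeta(m)>1/2)\le e^{-c_1\psi(m)}$. When $\bar\zeta(m)\le1/2$, summing the $m$ block averages shows that
$$\sum_{i\le n}g_\varphi(X_i)\ge m\mu/4\ge n\mu/8.$$

Take $C_1$ so large that $H(\delta)\le c_1\psi(m)/2$. Outside an event of probability at most $e^{-c_1\psi(m)/2}$, we then have
$$\|\hat f_\delta-f\|_G^2\le\delta^2+8\|\hat f_\delta-f\|_n^2.$$
The result follows from (12), because $H(\delta)/n\le Cn^{\gamma-1}\le Cn^{-2s\gamma}$. $\square$

*Proof of Theorem 3(b).* The inequality defining $\mathcal W_s$ remains true when its exponent is increased. For the entropy bound we may thus use $q=2/(2s+1)$, for which $sq=1-q/2$.

Given $\kappa>0$, round each $f_k$ toward zero to a number $z_k\kappa\sqrt{\ell_k}$ with $z_k\in\mathbb Z$. The resulting function lies in $\mathcal W_s$, and its squared distance from $f$ is at most
$$\sum_k\min\{f_k^2,\kappa^2\ell_k\}\le\kappa^{2-q}\sum_k|f_k|^q\ell_k^{1-q/2}\le\kappa^{2-q}.$$
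Also $\sum_k|z_k|^q\ell_k\le\kappa^{-q}$. The number of integer sequences with this property is at most
$$4^{\kappa^{-q}}\prod_{k\ge0}\sum_{z\in\mathbb Z}4^{-|z|^q\ell_k}\le4^{\kappa^{-q}}\prod_{k\ge0}\big(1+C(k+2)^{-2}\big)\le C\,4^{\kappa^{-q}}.$$
Taking $\kappa^{2-q}=\delta^2$ gives $\kappa^{-q}=\delta^{-1/s}$, which proves the entropy bound.

For the lower bound, the functions $(D(n)+1)^{-s}w_k\circ G$ with $k<2^{D(n)}$ belong to $\mathcal W_s$. Apply Theorem 1. $\square$

*Proof of Corollary 1.* By (1), $H(1/10)\le Cd$. Apply Theorem 2(a) with $\varepsilon=1/100$. Since $N(n)=o(n)$, inequality (13) bounds the risk by $0.07+o(1)$.

Conversely, the class $\{(1+w_k\circ G)/2:0\le k<2^{D(n)}\}$ has $2^{D(n)}$ members, so its VC dimension is at most $D(n)$. Subtracting the known constant $1/2$ and applying Theorem 1 with $\delta=1/2$ shows that its minimax risk is at least $0.1125$. $\square$

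### A.4 Proof of Theorem 4

The constant estimator $1/2$ gives the upper bound, so we prove the lower bound.

**Step 1: the graphs.** For each prime $p\equiv1\pmod4$ there is an infinite sequence of connected nonbipartite $(p+1)$-regular graphs, with girth tending to infinity, whose nontrivial eigenvalues are at most $2\sqrt p$ in absolute value (Lubotzky et al. 1988). Fix $p$ with $2\sqrt p/(p+1)\le\lambda$. The stationary simple random walk on each graph then has $\rho(h)\le\lambda^h$.

For every integer $L\ge1$, choose one of these graphs, with vertex set $V$, whose girth exceeds $10L$ and whose balls of radius $4L$ contain at most $|V|/L$ vertices. Below, "ball" means a ball of radius $L$. We need the following property.

> **(T)** Among any three distinct vertices in a ball, there is one that lies in every ball containing the other two.

To prove it, let $o$ be the center of the given ball. The vertices within distance $3L$ of $o$ induce a tree. Let $m$ be the median of the three vertices in this tree, let $v$ be one of the three closest to $m$, and call the others $v_1,v_2$.

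Suppose that a ball with center $o'$ contains $v_1$ and $v_2$. The shortest paths from $o'$ to them lie in the tree. At least one of these paths, say the one to $v_1$, passes through $m$. Thus
$$\mathrm{dist}(o',v)\le\mathrm{dist}(o',m)+\mathrm{dist}(m,v_1)=\mathrm{dist}(o',v_1)\le L.$$

**Step 2: the class.** Let $\mathcal I$ be the set of tuples $\iota=(o_1,\dots,o_r,x)$ of vertices whose mutual distances exceed $4L$. Write $x_\iota=x$, and let $K_\iota$ be the union of the balls centered at $o_1,\dots,o_r$. For $\omega\in\mathbb F_2^{\mathcal I}$ and $v\in V$, define
$$\pi_\omega(v)=\Big(v,\ \big(\omega_\iota:\ v\notin K_\iota\cup\{x_\iota\}\big)\Big),\qquad y_\omega(v)=\sum_{\iota:\,x_\iota=v}\omega_\iota\pmod2.$$
Put $Q_\omega=\{\pi_\omega(v):y_\omega(v)=1\}$.

Treat the points $\pi_\omega(v)$ for different $L$ as distinct. There are countably many such points, and we identify them with disjoint intervals of positive length in $[0,1]$. Let $\mathcal F$ consist of the indicators of all the sets $Q_\omega$, over all $L$.

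**Step 3: its dimension.** Suppose that a set of $2r+3$ points is shattered. Its points lie in different intervals, and all of them lie in one $Q_\omega$. The set therefore corresponds to $\pi_\omega(S)$ for a single $L$, with $S\subset V$, $|S|=2r+3$ and $y_\omega=1$ on $S$.

For each $v\in S$, some $Q_{\omega'}$ with the same $L$ contains all these points except $\pi_\omega(v)$. Let $\mathcal D=\{\iota:\omega_\iota\ne\omega'_\iota\}$. Since $\pi_{\omega'}=\pi_\omega$ on $S\setminus\{v\}$, this set lies in $K_\iota\cup\{x_\iota\}$ for every $\iota\in\mathcal D$.

If $v$ belonged to $K_\iota$ for every $\iota\in\mathcal D$, then $\pi_{\omega'}(v)=\pi_\omega(v)$ and $y_{\omega'}(v)=1$, contrary to the choice of $\omega'$. Consequently,
$$\text{for each }v\in S\text{ there is }\iota\text{ with }\ S\setminus\{v\}\subset K_\iota\cup\{x_\iota\}\ \text{ and }\ v\notin K_\iota.\tag{14}$$

One application of (14) places at least $2r+1$ points of $S$ in $r$ balls, so three of them lie in one ball. Name them $v,v_1,v_2$ as in (T), and apply (14) to this $v$. The $r$ balls and the point $x_\iota$ are at mutual distances greater than $2L$, whereas $0<\mathrm{dist}(v_1,v_2)\le2L$. Hence $v_1$ and $v_2$ lie in the same ball of $K_\iota$. By (T), so does $v$, which contradicts (14). The VC dimension is therefore at most $2r+2$.

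**Step 4: the risk.** Fix $n$, take $L\ge n$, and choose $\omega$ uniformly at random. Let $f$ be the indicator of $Q_\omega$. Let $(V_t)$ be the stationary simple random walk, independent of $\omega$. Place $X_t$ in the interval $\pi_\omega(V_t)$, at a relative position given by an independent uniform variable. For each $\omega$, this is a stationary reversible Markov chain with a marginal density and $\rho(h)\le\lambda^h$.

Generate the $r$ samples from independent walks $V^{(1)},\dots,V^{(r)}$. Let $V^*$ be an independent uniform vertex, and place $X^*$ in the interval $\pi_\omega(V^*)$ in the same way. The risk averaged over $\omega$ equals
$$E\big(\hat f(X^*)-y_\omega(V^*)\big)^2.$$

The tuple $\iota=(V_1^{(1)},\dots,V_1^{(r)},V^*)$ belongs to $\mathcal I$ with probability at least $1-(r+1)^2/L$. On this event, all the observed vertices lie in $K_\iota$. Changing the single bit $\omega_\iota$ then changes neither the observations nor $X^*$, but it changes $y_\omega(V^*)$.

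Given the walks, $V^*$, the relative positions, the errors and all other bits of $\omega$, the expected squared error is therefore at least $1/4$ on this event. Every estimator has maximal risk at least
$$\frac14\Big(1-\frac{(r+1)^2}L\Big),$$
and letting $L\to\infty$ completes the proof. $\square$

## References

Adams, T. M., Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *The Annals of Probability, 38*, 1345–1367.

Andrews, D. W. K., Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review, 62*, 119–132.

Baraud, Y., Comte, F., Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *The Annals of Statistics, 29*, 839–875.

Barrera, D., Gobet, E. (2021). Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997.

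Berbee, H. C. P. (1979). *Random walks with stationary increments and renewal theory*. Amsterdam: Mathematisch Centrum.

Bousquet, N., Thomassé, S. (2015). VC-dimension and Erdős–Pósa property. *Discrete Mathematics, 338*, 2302–2317.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys, 2*, 107–144.

Chesneau, C. (2014). A general result on the mean integrated squared error of the hard thresholding wavelet estimator under α-mixing dependence. *Journal of Probability and Statistics, 2014*, 1–12.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 62*, 39–42.

Dehling, H., Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability, 10*, 689–701.

Dikstein, Y., Dinur, I. (2019). Agreement testing theorems on layered set systems. *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*.

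Gamarnik, D. (2003). Extension of the PAC framework to finite and countable Markov chains. *IEEE Transactions on Information Theory, 49*, 338–345.

Gómez, L. M., Porto, R. F., Morettin, P. A. (2021). Nonparametric regression with warped wavelets and strong mixing processes. *Annals of the Institute of Statistical Mathematics*. https://doi.org/10.1007/s10463-021-00789-0.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A, 69*, 217–232.

Karandikar, R. L., Vidyasagar, M. (2002). Rates of uniform convergence of empirical means with mixing processes. *Statistics and Probability Letters, 58*, 297–307.

Kerkyacharian, G., Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli, 10*, 1053–1105.

Lovas, A., Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

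Lubotzky, A., Phillips, R., Sarnak, P. (1988). Ramanujan graphs. *Combinatorica, 8*, 261–277.

Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel Journal of Mathematics, 102*, 189–197.

Merlevède, F., Peligrad, M., Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields, 151*, 435–474.

Modha, D. S., Masry, E. (1996). Minimum complexity regression estimation with weakly dependent observations. *IEEE Transactions on Information Theory, 42*, 2133–2145.

Nisan, N. (1992). Pseudorandom generators for space-bounded computation. *Combinatorica, 12*, 449–461.

Nobel, A., Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statistics and Probability Letters, 17*, 169–172.

Rio, E. (2017). *Asymptotic theory of weakly dependent random processes*. Berlin: Springer.

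Vidyasagar, M. (2003). *Learning and generalisation: With applications to neural networks* (2nd ed.). London: Springer.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability, 22*, 94–116.
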